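\documentclass[11pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear,round]{natbib}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}
\newcommand{\E}{\mathbb E}
\newcommand{\KL}{\operatorname{KL}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\lev}{\operatorname{lev}}
\newcommand{\artanh}{\operatorname{artanh}}
\newcommand{\ind}{\mathbf 1}
\newcommand{\cL}{\mathcal L}
\newcommand{\cE}{\mathcal E}
\newcommand{\cC}{\mathcal C}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\title{Hinged Score Centering: Competing with Log-Linear Policies\\
in a KL Budget without Refreshing the Sampler}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
Score centering (SC) and Regularized Score Centering (RSC) learn from a stale sampler by optimizing a local surrogate for the reward. The reward guarantees for RSC need repeated sampler refreshes, deterministic transitions, and accurate fitting over all token policies in a neighborhood. We ask what an explicit algorithm can guarantee when the policy class is restricted and the environment is arbitrary.
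We introduce Hinged Score Centering (HSC), which places one hinge around the sum of centered token terms. The loss is convex, and it certifies the true reward of a policy read off from the running sum.
Consider the $d$-dimensional log-linear modifications of the sampler whose token log-ratios are bounded by a constant and whose cumulative token KL is at most $\Lambda$ on every episode. With higher-order scores as features, HSC matches the best of them to expected error $\epsilon$ using $d^{O(\Lambda+\log(1/\epsilon))}$ episodes, all from the original sampler.
This holds in every stochastic, partially observed environment with episode reward in $[0,1]$, with no critic, realizability assumption or optimization oracle. The episode count is independent of the horizon $H$, and the running time is linear in $H$.
The exponent is optimal up to a constant factor for statistical-query learners, even if they change the sampler before every query. The returned policy lies outside the log-linear class, which is necessary unless $\mathrm{NP}=\mathrm{RP}$. When only the average of the cumulative KL is bounded, we obtain the weaker exponent $O(\sqrt{H\log H})$ for fixed $\Lambda$ and $\epsilon$.
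\end{abstract}

\section{Introduction}\label{sec:introduction}
Generating episodes is a large part of the cost of reinforcement learning (RL) for language models. Training systems therefore keep a sampler $\mu$ running while the learner moves away from it. How much can be learned from such data, and what does a fresh sampler add?

Importance sampling answers the statistical half of this question. Episodes from $\mu$ can evaluate every policy whose episode-level likelihood ratio is moderate~\citep{kearns1999,peshkin2002}. It does not tell us how to find the best such policy, because the ratio is a product over tokens and the estimated reward is not concave in the parameters. Token-level methods replace the product with a sum. Score centering (SC) removes the effect of reward baselines on that sum~\citep{marek2026}, and Regularized Score Centering (RSC) adds a KL penalty toward the sampler~\citep{bai2026rsc}. The sum describes the reward only to first order, so these methods rely on refreshes for further progress.

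\citet{bai2026rsc} prove that this process reaches the best-of-$N$ reward in a number of refreshes independent of the horizon. Their theorems assume deterministic transitions and binary rewards, and they do not count optimizer steps. They also require each fit to be nearly optimal among \emph{all} token policies in a neighborhood. This last condition matters. With shared parameters, RSC can remain at its initial policy through every refresh although a better policy of the same class lies within a small KL distance (Section~\ref{sec:features}). The agentic tasks that motivate RSC have both shared parameters and stochastic environments.

We introduce Hinged Score Centering (HSC) to handle this setting. It keeps the sum of centered token terms that SC uses and changes how the sum is interpreted: one plus the running sum is treated as a likelihood ratio. Centering makes this quantity a martingale of mean one in every environment, so only its sign can prevent it from being the ratio of a policy. A hinge accounts for the sign. The result is a convex loss that certifies the true reward of an explicit policy, however far that policy is from the sampler.

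Our analysis turns this certificate into a global guarantee. We compare with log-linear policies in dimension $d$ that have a constant token log-ratio radius and spend at most $\Lambda$ in cumulative token KL on each episode. The episode ratio of every such policy is close to a centered sum that is a polynomial of degree $O(\Lambda+\log(1/\epsilon))$ in the parameters. The horizon does not enter the degree. One pass of stochastic gradient descent over the coefficients then matches the best policy in the budget, using $d^{O(\Lambda+\log(1/\epsilon))}$ episodes from $\mu$ (Theorem~\ref{thm:main}). The cost is polynomial for each fixed budget and accuracy, and nothing is assumed about how rewards or transitions relate to the features. Auxiliary tokens can replace the sampler's probabilities (Theorem~\ref{thm:mc}). A budget on the average KL gives a cost that is subexponential in the horizon (Theorem~\ref{thm:average}).

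We then ask whether refreshes could lower this cost. For learners that access data through approximate expectations, they cannot improve the worst-case exponent by more than a constant factor (Theorem~\ref{thm:lower}). For these learners, a fixed polynomial cost also becomes impossible if the token radius is removed or the budget may fail on a small constant fraction of episodes (Theorem~\ref{thm:restrictions}). These are results about computational complexity. We report no experiments, and the higher-order features are too numerous to use directly at the scale of a language model.

\section{Related Work}\label{sec:related}
\textbf{Score centering and off-policy surrogates.} SC is due to \citet{marek2026}. We take the centered token sum, the token radius, the cumulative token KL on behavior histories, and the auxiliary tokens from \citet{bai2026rsc}. \citet{zhang2026} extends centering to sequence-level weights by stopping a running ratio, and \citet{bai2026prox} analyze token-level importance sampling with a refreshed reference. Concave lower bounds on reward go back to \citet{dayan1997} and \citet{leroux2016}. Those bounds are tight at the current policy and must be rebuilt as it moves. \citet{tang2020} expand the reward to higher order around the behavior policy and optimize the truncation, which is generally not concave, over the policy parameters. We also use an expansion, but we optimize its coefficients freely and convert the result into a policy.

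\textbf{Global guarantees for policy optimization.} Standard guarantees require the policy class to be closed under improvement, or its features to approximate the advantages~\citep{agarwal2021,bhandari2024}. In post-training, \citet{huang2026} obtain costs polynomial in coverage for softmax-linear methods that approximate mirror descent, with a complete response as one action. \citet{mousavi2026} treat autoregressive linear models under a margin condition, and \citet{li2026} study parametric offline actors that are given a critic oracle. Agnostic RL drops such conditions and competes with the best policy in a class. Work on this problem mainly concerns sample complexity and the form of access to the environment~\citep{kearns1999,jia2023,krishnamurthy2025}. We are not aware of an earlier algorithm that competes with all log-linear policies in a fixed KL budget, in arbitrary environments, in time polynomial in both dimension and horizon.

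\textbf{Convex losses and polynomial methods.} Reward is linear in the sequence form of a policy~\citep{koller1996}. Centering enforces the equality constraints of that form without a model of the environment. At horizon one, our loss is a cost-weighted multiclass hinge~\citep{lee2004,zhao2012}, and our policy is a version of the hinge policy of \citet{foster2018}. For two decisions, \citet{laha2021} show that a broad family of concave surrogates is inconsistent when actions are chosen by the signs of the scores. Our loss and decision rule lie outside that family. Improper agnostic learning through polynomial approximation follows \citet{kalai2008} and \citet{shalev2011}, and the change of variable in our expansion follows \citet{barvinok2016}. Our lower bounds adapt planted constraint problems~\citep{feldman2018} and a polynomial representation of parity used by \citet{daniely2016}.

\section{Methodology}\label{sec:method}
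\subsection{Background: Centered Token Sums}
An episode is $\tau=(o_1,a_1,\ldots,o_H,a_H)$, where $o_1$ is the prompt, later $o_t$ are observations, and each $a_t$ belongs to a vocabulary $\mathcal A$. The history before token $t$ is $h_t=(o_1,a_1,\ldots,o_t)$. The environment draws $o_{t+1}$ from an unknown distribution that may depend on all of $(h_t,a_t)$. It then draws a reward $R\in[0,1]$ from an unknown distribution depending on $\tau$. This includes partially observed environments. We take all sets to be finite, and no bound depends on the number of observations.

The sampler $\mu$ is fixed, and tokens to which it gives probability zero are unavailable. For a policy $\pi$, write
\[
 \rho_t=\frac{\pi(a_t\mid h_t)}{\mu(a_t\mid h_t)},\qquad
 w_t^\pi=\prod_{s\le t}\rho_s,\qquad
 J(\pi)=\E_\pi R=\E_\mu[w_H^\pi R].
\]
For a real function $f$ of a history and a token, define
\begin{equation}\label{eq:centered}
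 \bar f(h,a)=f(h,a)-\E_{u\sim\mu(\cdot\mid h)}f(h,u),\qquad
 Z_f=\sum_{t=1}^H\bar f(h_t,a_t).
\end{equation}
The reward term of SC with unit weights is $\E_\mu[RZ_f]$ with $f=\log(\pi/\mu)$. RSC subtracts a multiple of the expected cumulative token KL from this term.

\subsection{Introducing a Hinge to Score Centering}\label{sec:hinge}
\textbf{HSC minimizes a convex function of the centered sum.} Its loss is
\begin{equation}\label{eq:loss}
 \cL(f)=\E_\mu\bigl[(1-R)\,[1+Z_f]_+\bigr].
\end{equation}
Since $\E_\mu Z_f=0$, minimizing $\cL$ amounts to maximizing the SC reward term with a one-sided penalty:
\[
 1-\cL(f)=J(\mu)+\underbrace{\E_\mu[RZ_f]}_{\text{SC reward term}}
 -\underbrace{\E_\mu\bigl[(1-R)[-1-Z_f]_+\bigr]}_{\text{hinge penalty}}.
\]

\textbf{The running sum defines the policy.} Let $S_0=1$ and $S_t=S_{t-1}+\bar f(h_t,a_t)$. When $S_{t-1}>0$, set
\begin{equation}\label{eq:decoder}
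 \pi^f(a\mid h_t)\propto\mu(a\mid h_t)\,\bigl[S_{t-1}+\bar f(h_t,a)\bigr]_+ .
\end{equation}
This policy never reaches a history with $S_{t-1}\le0$, and we let it equal $\mu$ there. Lemma~\ref{lem:hinge} proves that
\begin{equation}\label{eq:certificate}
 J(\pi^f)\ge1-\cL(f)\qquad\text{for every }f,
\end{equation}
and that every policy $\pi$ has a representative $f$ with $1-\cL(f)=J(\pi)$.

\subsection{Higher-Order Scores and the Update}\label{sec:features}
Given features $\phi(h,a)\in\mathbb R^d$, the log-linear policies are
\begin{equation}\label{eq:loglinear}
 \pi_\theta(a\mid h)\propto\mu(a\mid h)\exp\langle\theta,\phi(h,a)\rangle .
\end{equation}
Training the output layer of a frozen network is one example. Write $\rho_\theta$ and $w_{\theta,t}$ for the token and prefix ratios of $\pi_\theta$.

\textbf{The features of HSC are derivatives of the prefix ratio.} Expand around $\theta=0$, using multi-indices $\alpha$:
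\begin{equation}\label{eq:scores}
 w_{\theta,t}=1+\sum_{|\alpha|\ge1}\theta^\alpha\,\Phi_\alpha(h_t,a_t).
\end{equation}
The \emph{scores up to order $k$} are the $D\le(d+1)^k$ functions $\Phi_\alpha$ with $1\le|\alpha|\le k$. Arithmetic on truncated power series computes them with $O(|\mathcal A|D^2)$ operations per position. At order one, the centered sums $Z_{\Phi_\alpha}$ are the coordinates of $\sum_t\bar\phi(h_t,a_t)$, which is the summed centered score used by SC.

Higher orders contain information that refreshes may never reveal. Take two tokens in $\{\pm1\}$, uniform $\mu$, $\phi(h,a)=a$, and $R=\ind\{a_1=a_2\}$. The reward is independent of each token separately, so the SC reward term is zero for all $\theta$. RSC therefore returns $\theta=0$ at every refresh, although $J(\pi_\theta)=(1+\tanh^2\theta)/2$ is smallest there. The second-order score has centered sum $a_1a_2$ and hinge loss zero.

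\textbf{One pass of preconditioned descent fits the coefficients.} Let $\Phi(h,a)\in\mathbb R^D$ be any feature map. Define
\[
 G_t=\E_{a\sim\mu(\cdot\mid h_t)}\bigl[\bar\Phi(h_t,a)\bar\Phi(h_t,a)^\top\bigr],
 \qquad \Gamma=\sum_{t=1}^HG_t .
\]
HSC draws $2n$ independent episodes from $\mu$. Let $F$ be the sum of $\Gamma$ over the first $n$, and let $F^+$ be its pseudoinverse. For $G\succeq0$, put $\lev(G)=\lim_{\lambda\downarrow0}\tr((F+\lambda I)^{-1}G)\in[0,\infty]$. We switch the features off once an episode becomes unusual relative to $F$:
\[
 I_t=\ind\Bigl\{\sum_{s\le t}\lev(G_s)\le1\Bigr\},\qquad
 \Psi=\sum_{t=1}^HI_t\,\bar\Phi(h_t,a_t).
\]
The gate $I_t$ depends only on $F$ and $h_t$. Starting at $v_1=0$, process the remaining $n$ episodes by
\begin{equation}\label{eq:update}
 v_{i+1}=v_i-\eta\,(1-R_i)\,\ind\{1+\langle v_i,\Psi_i\rangle>0\}\,F^+\Psi_i .
\end{equation}
This is a preconditioned SC step with reward baseline one and a mask on the whole episode. With $\bar v=n^{-1}\sum_{i\le n}v_i$, the output is $\widehat\pi=\pi^f$ for $f(h_t,a)=I_t\langle\bar v,\Phi(h_t,a)\rangle$.

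\section{Analysis of Hinged Score Centering}\label{sec:analysis}
\subsection{Setup and Main Results}
Let $\Theta_r$ contain the parameters with $|\log\rho_\theta(h,a)|\le r$ at every reachable history and available token. The cumulative token KL of an episode is
\[
 K_\theta(\tau)=\sum_{t=1}^H\KL\bigl(\pi_\theta(\cdot\mid h_t)\,\|\,\mu(\cdot\mid h_t)\bigr).
\]
Its mean under $\mu$ is the RSC penalty. Its mean under $\pi_\theta$ is the KL divergence between the two episode distributions. Our main comparator class is
\[
 \Theta(r,\Lambda)=\{\theta\in\Theta_r:\ K_\theta(\tau)\le\Lambda\text{ for every reachable }\tau\}.
\]
Throughout, $r>0$, $\Lambda\ge1$ and $0<\epsilon\le1/2$. The constants $C_r$, and those in $O_r(\cdot)$, depend only on $r$. Running time counts arithmetic operations and evaluations of $\mu$ and $\phi$. We assume no bound on the norms of $\theta$ or $\phi$.

\begin{theorem}[Global guarantee from one sampler]\label{thm:main}
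Let $n_\star=(d+1)^{C_r(\Lambda+\log(1/\epsilon))}$. There are choices of $k=O_r(\Lambda+\log(1/\epsilon))$, $n$ and $\eta$, depending only on $(d,r,\Lambda,\epsilon)$, with the following property. For every environment, sampler and feature map, HSC with the scores up to order $k$ returns a policy satisfying
\begin{equation}\label{eq:guarantee}
 \E J(\widehat\pi)\ge\sup_{\theta\in\Theta(r,\Lambda)}J(\pi_\theta)-\epsilon .
\end{equation}
It uses at most $n_\star$ episodes, all drawn from $\mu$. Training, and running $\widehat\pi$ for one episode, each take at most $H|\mathcal A|n_\star$ operations.
\end{theorem}

A bound on episode ratios implies such a budget. If a convex set $\Theta\subseteq\Theta_r$ contains zero and its episode ratios lie in $[1/N,N]$, then $K_\theta\le6e^{2r}\log N$ on $\Theta$ (Lemma~\ref{lem:divergences}). For $N\ge2$, the episode count is then $(d+1)^{O_r(\log(N/\epsilon))}$.

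A mismatch between training and inference can make the sampler's probabilities unavailable to the learner. The next result does not use them.

\begin{theorem}[Monte Carlo centers]\label{thm:mc}
Let $M=\lceil8e^{3r}\sqrt\Lambda/\epsilon\rceil$. Suppose the learner cannot evaluate $\mu$, but receives $M$ independent auxiliary tokens from $\mu(\cdot\mid h_t)$ at each visited history. Then a variant of HSC satisfies Equation~\eqref{eq:guarantee} at the costs in Theorem~\ref{thm:main}, with $|\mathcal A|$ replaced by $M+1$. The returned policy draws $M+1$ tokens from $\mu$ at each position and selects one.
\end{theorem}

A budget on the average KL allows rare episodes with $K_\theta$ of order $H$. We can still compete with these policies, at a higher cost.

\begin{theorem}[Average KL budget]\label{thm:average}
Let $L=(\Lambda/\epsilon)\log(2H)$. With a different explicit feature map, HSC satisfies
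\[
 \E J(\widehat\pi)\ge\sup\{J(\pi_\theta):\ \theta\in\Theta_r,\ \E_{\pi_\theta}K_\theta\le\Lambda\}-\epsilon
\]
at the costs in Theorem~\ref{thm:main}, with $n_\star=(d+1)^{C_r(\sqrt{HL}+L)}$.
\end{theorem}

\subsection{Why the Horizon Drops Out}
\textbf{Reward transfer.} The normalizer in Equation~\eqref{eq:decoder} is at least $S_{t-1}$. Each token ratio of $\pi^f$ is therefore at most $S_t/S_{t-1}$, and the product telescopes. The cost of all the clipping is paid once, through the final value of the sum (Lemma~\ref{lem:hinge}).

\textbf{Approximation.} Scale $\theta$ by a complex number. The token ratios still have conditional mean one, and their conditional variances are bounded by a multiple of the token KL. Their product thus has second moment $e^{O_r(\Lambda)}$. After a change of variable, its Taylor series converges geometrically, so $O_r(\Lambda+\log(1/\epsilon))$ terms suffice. Every truncation is itself an exactly centered sum (Lemma~\ref{lem:approx}).

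\textbf{Fitting.} Centered increments are orthogonal, so the second moment of a preconditioned gradient is at most a trace. Exchangeability of episodes bounds the expected trace by $2D/n$ (Lemma~\ref{lem:fit}).

The first and third steps apply to any feature map. For example, on a deterministic token tree, the best-of-$N$ policy has episode ratio at most $N$. If its prefix ratio lies in the span of $D$ features, Lemmas~\ref{lem:hinge} and~\ref{lem:fit} show that HSC matches its reward to expected error $\sqrt{8ND/n}$ without a refresh.

\section{Identifying the Limits of Sampler Refreshes}\label{sec:limits}
\subsection{Refreshes Do Not Improve the Order of the Exponent}
We adapt the statistical-query model of \citet{kearns1998}. A \emph{query learner} knows $\mu$ and $\phi$. It repeatedly chooses any policy $\pi$ and any function $g(\tau,R)\in[-1,1]$, and receives a value within a tolerance $\xi$ of $\E_\pi g$. It may use unlimited computation and output any policy, and it must succeed for all valid answers. This models training on batch averages of bounded gradients or losses, with a new sampler allowed at every step.

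\begin{theorem}[Lower bound with arbitrary refreshes]\label{thm:lower}
There is an absolute constant $c>0$ such that the following holds for $\Lambda\ge1$, $\epsilon\le c$ and $d\ge(\Lambda+\log(1/\epsilon))^{1/c}$. Every query learner that makes at most $\exp(d^c)$ queries with tolerance $d^{-c(\Lambda+\log(1/\epsilon))}$ violates Equation~\eqref{eq:guarantee} with $r=1/2$ on some instance.
\end{theorem}

In these instances, the horizon and the entries of $\phi$ and of the comparator are at most $d$ in absolute value. Under those bounds, minimizing $\cL$ is itself a query algorithm. It needs $d^{O(\Lambda+\log(1/\epsilon))}$ queries and inverse tolerance, and queries only $\mu$ (Appendix~\ref{app:query}). The order of the exponent is therefore the same with and without refreshes.

\subsection{The Role of the Restrictions}
\begin{theorem}[Budget and radius]\label{thm:restrictions}
Fix any $p\ge1$ and $0<\delta\le1/10$, and either of these comparator classes:
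\begin{enumerate}
\item[(a)] all $\theta\in\Theta_{1/2}$ with $K_\theta\le9$ with probability at least $1-\delta$, under both $\mu$ and $\pi_\theta$;
\item[(b)] all $\theta\in\mathbb R^d$ with $K_\theta\le1$ on every episode.
\end{enumerate}
For infinitely many $d$, every query learner with $d^p$ queries and tolerance $d^{-p}$ has expected reward more than $1/4$ below some comparator, on some instance with $H\le d$.
\end{theorem}

The last result concerns all polynomial-time learners, which may collect episodes with any policies they choose. Its second part uses the \emph{sparse noisy parity assumption} in the following form~\citep[cf.][]{alekhnovich2003,feldman2018}. Fix $k\ge8$ and a uniform secret in $\{\pm1\}^d$. Label $\lceil d^{k/4}\rceil$ uniform $k$-subsets by their parities, and flip each label independently with probability $1/10$. The assumption is that no polynomial-time algorithm distinguishes these data from uniformly labeled subsets with advantage $1/4$ for all large $d$.

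\begin{proposition}[Polynomial-time learners]\label{prop:hardness}
Let $r=1/2$.
\begin{enumerate}
\item[(a)] Unless $\mathrm{NP}=\mathrm{RP}$, no polynomial-time learner that outputs a policy of the form~\eqref{eq:loglinear} satisfies Equation~\eqref{eq:guarantee}, even for $H=3$, $\Lambda=1$ and $\epsilon=1/100$.
\item[(b)] Under the sparse noisy parity assumption, for every integer $p\ge1$ there is $\Lambda=O(p\log(2p))$ such that no polynomial-time learner with $d^p$ episodes and an efficiently executable output satisfies Equation~\eqref{eq:guarantee} with $\epsilon=1/10$.
\end{enumerate}
\end{proposition}
Part (a) applies to RSC and to every other method that only updates $\theta$. HSC runs in polynomial time at the same parameters because Equation~\eqref{eq:decoder} leaves the class.

\section{Conclusion and Future Work}
A hinge and a different rule for choosing tokens turn the centered sum of SC into a convex certificate of true reward. At a constant token radius and a per-episode KL budget, this certificate lets one fixed sampler compete with every log-linear policy in an arbitrary environment. The budget determines the exponent of the cost, and refreshes do not reduce its order for query learners.

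We have not determined the complexity under an average KL budget. In particular, we do not know whether the factor $\sqrt H$ in Theorem~\ref{thm:average} can be removed. Equation~\eqref{eq:certificate} also holds when $f$ is a neural network, and it would be useful to test whether a network can learn the needed higher-order features.

\appendix
\numberwithin{equation}{section}
\section{Reward guarantees without refreshes}\label{app:upper}
We prove the reward transfer, approximation and fitting lemmas in turn, and combine them at the end. The norm $\|\cdot\|_2$ is the $L^2$ norm over episodes from $\mu$.

\subsection{Reward transfer}
\begin{lemma}[The hinge loss certifies reward]\label{lem:hinge}
For every function $f$ and every policy $\pi$,
\[
 1-J(\pi^f)\le\cL(f)\le1-J(\pi)+\E_\mu|1+Z_f-w_H^\pi|.
\]
The choice $f(h_t,a_t)=w_t^\pi$ gives $1+Z_f=w_H^\pi$ and $\cL(f)=1-J(\pi)$.
\end{lemma}
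\begin{proof}
If $S_{t-1}>0$, centering gives $\E_{a\sim\mu}[S_{t-1}+\bar f(h_t,a)]_+\ge S_{t-1}$. Thus $\pi^f$ is well defined, and each token it can choose has $S_t>0$ and ratio at most $S_t/S_{t-1}$. On episodes that $\pi^f$ can generate, the product of these ratios is at most $S_H=1+Z_f$. On all others it is zero. Hence $w_H^{\pi^f}\le[1+Z_f]_+$. Multiplying by $1-R\ge0$ and averaging proves the first inequality. The second follows from $[1+Z_f]_+\le w_H^\pi+|1+Z_f-w_H^\pi|$. For the last statement, $\E_\mu[w_t^\pi\mid h_t]=w_{t-1}^\pi$, so $Z_f$ telescopes.
\end{proof}

\subsection{Polynomial approximation by centered sums}
For $\theta\in\Theta_r$, define
\[
 u_t(a)=\langle\theta,\bar\phi(h_t,a)\rangle,\qquad
 \sigma_t^2=\E_{a\sim\mu(\cdot\mid h_t)}u_t(a)^2,\qquad
 \cE_t=\sum_{s\le t}\sigma_s^2 .
\]
Since $u_t$ is the centered token log-ratio, $|u_t|\le B:=2r$. The cumulative variance $\cE_t$ is determined by $h_t$, is nondecreasing in $t$, and is a quadratic polynomial in $\theta$.

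\begin{lemma}[Comparison of token divergences]\label{lem:divergences}
For $\theta\in\Theta_r$, both $\sigma_t^2$ and $\E_\mu[(\rho_\theta-1)^2\mid h_t]$ are at most $2e^r$ times the token KL at $h_t$. In particular, $\cE_H\le2e^rK_\theta$. On any episode with $w_{\theta/2,H}\le N$ and $w_{\theta,H}\ge1/N$, we have $K_\theta\le6e^{2r}\log N$.
\end{lemma}
\begin{proof}
Put $v=\log\rho_\theta$. The token KL is the conditional mean under $\mu$ of $\rho_\theta\log\rho_\theta-\rho_\theta+1=\int_0^vse^s\,ds$. This integrand lies between $e^{-r}v^2/2$ and $e^rv^2/2$, and its second derivative in $\rho_\theta$ is at least $e^{-r}$. These facts give the first two bounds. Since $\rho_{\theta/2}=\sqrt{\rho_\theta}/\E_\mu[\sqrt{\rho_\theta}\mid h_t]$,
\[
 2\log w_{\theta/2,H}-\log w_{\theta,H}
 =-2\sum_t\log\E_\mu[\sqrt{\rho_\theta}\mid h_t]
 \ge\sum_t\E_\mu[(\sqrt{\rho_\theta}-1)^2\mid h_t].
\]
The left side is at most $3\log N$. The right side is at least $e^{-2r}K_\theta/2$, because $(\sqrt{\rho_\theta}-1)^2\ge e^{-r}v^2/4$.
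\end{proof}

The softmax normalizer can vanish at complex parameters, so the Taylor series in Equation~\eqref{eq:scores} need not converge at $\theta$. A change of variable avoids these zeros. Set
\[
 q=\sqrt{\tanh B},\qquad A=\artanh q,\qquad
 \kappa=2e^{4A}(A/B)^2,\qquad \gamma(z)=\frac{\artanh(q^2z)}B .
\]
Then $q<1$, $\gamma(0)=0$ and $\gamma(1)=1$. Let $P_t$ be the sum of the Taylor coefficients of orders $0,\ldots,k$ of $z\mapsto w_{\gamma(z)\theta,t}$, with $P_0=1$. By Equation~\eqref{eq:scores},
\begin{equation}\label{eq:truncation}
 P_t=1+\sum_{1\le|\alpha|\le k}c_{|\alpha|}\,\theta^\alpha\,\Phi_\alpha(h_t,a_t),
\end{equation}
where $c_j$ sums the coefficients of $\gamma(z)^j$ through order $k$. The coefficients of $\gamma$ are nonnegative, so $0\le c_j\le1$. Comparing coefficients in $\E_\mu[w_{\theta,t}\mid h_t]=w_{\theta,t-1}$ gives
\begin{equation}\label{eq:martingale}
 \E_\mu[P_t\mid h_t]=P_{t-1}.
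\end{equation}
For $T\ge0$, let $\pi_{\theta,T}$ follow $\pi_\theta$ while $\cE_t\le T$ and follow $\mu$ afterward. Let $w^T$ be its episode ratio, and put $P^T=1+\sum_t\ind\{\cE_t\le T\}(P_t-P_{t-1})$.

\begin{lemma}[Horizon-independent approximation of the episode ratio]\label{lem:approx}
For $\theta\in\Theta_r$, $T\ge0$ and $k\ge1$,
\[
 \|P^T-w^T\|_2\le\frac{e^{\kappa T/2}q^{k+1}}{1-q},\qquad
 \|P^T-1\|_2\le\frac{e^{\kappa T/2}}{1-q},\qquad
 \|P_H-1\|_2\le ke^{\kappa B^2/2}H^{k/2}.
\]
\end{lemma}
\begin{proof}
\textbf{Step 1: one token.}
Let $|z|\le1/q$, and let $u$ be any real random variable with $|u|\le B$. On the unit disk, $|\operatorname{Im}\artanh\zeta|<\pi/4$ and $|\artanh\zeta|\le\artanh|\zeta|$. Convexity of $\artanh$ on $[0,q]$ then gives $|\gamma(z)|\le A|qz|/B$. With $\gamma=\gamma(z)$, it follows that
\[
 \operatorname{Re}e^{\gamma u}\ge e^{-A}/\sqrt2,\qquad
 |e^{\gamma u}-1|\le e^A|\gamma u| .
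\]
The normalizer $\E e^{\gamma u}$ therefore has no zero on this disk, and
\begin{equation}\label{eq:one-token}
 \E\left|\frac{e^{\gamma u}}{\E e^{\gamma u}}\right|^2
 \le1+\frac{\E|e^{\gamma u}-1|^2}{|\E e^{\gamma u}|^2}
 \le1+\kappa|qz|^2\,\E u^2 .
\end{equation}

\textbf{Step 2: the stopped product.}
Define
\[
 W(z)=\prod_{t:\,\cE_t\le T}\frac{e^{\gamma(z)u_t(a_t)}}{\E_{a\sim\mu(\cdot\mid h_t)}e^{\gamma(z)u_t(a)}} .
\]
Multiply the squared modulus of factor $t$ by $\exp(-\kappa|qz|^2\sigma_t^2)$. By Equation~\eqref{eq:one-token}, the running product of these terms is a supermartingale, since $h_t$ determines both $\sigma_t^2$ and whether factor $t$ is present. The variances of the included factors sum to at most $T$. Hence
\begin{equation}\label{eq:product-moment}
 \E_\mu|W(z)|^2\le\exp(\kappa|qz|^2T),\qquad |z|\le1/q .
\end{equation}

\textbf{Step 3: Taylor coefficients.}
On each episode, $W(z)=\sum_jW_jz^j$ is holomorphic near the closed disk of radius $1/q$. It satisfies $W_0=1$, $W(1)=w^T$ and $\sum_{j\le k}W_j=P^T$. Parseval's identity on $|z|=1/q$ and Equation~\eqref{eq:product-moment} give $\|W_j\|_2\le e^{\kappa T/2}q^j$. Summing over $j>k$ and over $1\le j\le k$ proves the first two bounds. For the third, take $T=B^2H$, so that no factor is omitted. The circle $|z|=1/(q\sqrt H)$ then gives $\|W_j\|_2\le e^{\kappa B^2/2}H^{j/2}$.
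\end{proof}

\subsection{Fitting and statistical accuracy}
The next lemma needs only a second moment of the comparator. Its first step is a leave-one-out bound on leverage, in the spirit of \citet{cohen2015}.

\begin{lemma}[One-pass fitting]\label{lem:fit}
Fix a feature map $\Phi$ of dimension $D$ and a number $C>0$. Run HSC with $\eta=\sqrt{Cn/(2D)}$. For every $f=\langle v,\Phi\rangle$ with $\|Z_f\|_2^2\le C$,
\[
 \E J(\widehat\pi)\ge1-\cL(f)-\sqrt{8CD/n}.
\]
\end{lemma}
\begin{proof}
\textbf{Step 1: leverage of a fresh episode.}
Let $\Gamma$ belong to an independent episode. For $\lambda>0$, put $F_\lambda=F+\lambda I$. Let $x_j$ be the eigenvalues of $F_\lambda^{-1/2}\Gamma F_\lambda^{-1/2}$, with sum $x$. Then
\[
 \min\{1,x\}\le\frac{2x}{1+x}\le2\sum_j\frac{x_j}{1+x_j}
 =2\tr\bigl((F_\lambda+\Gamma)^{-1}\Gamma\bigr).
\]
The $n+1$ episodes in $F+\Gamma$ are exchangeable, and their traces against $(F_\lambda+\Gamma)^{-1}$ sum to at most $D$. Letting $\lambda\downarrow0$, monotone convergence gives
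\begin{equation}\label{eq:leverage}
 \E\min\{1,\lev(\Gamma)\}\le2D/n .
\end{equation}
If $I_t=1$, then $\lev(G_t)$ is finite and $\bar\Phi(h_t,a_t)$ lies in the range of $F$. Thus $FF^+\Psi=\Psi$. Orthogonality of the centered increments and additivity of $\lev$ give
\begin{equation}\label{eq:gradient-moment}
 \E[\Psi^\top F^+\Psi]=\E\sum_{t:\,I_t=1}\lev(G_t)\le2D/n .
\end{equation}

\textbf{Step 2: descent on the gated loss.}
Condition on $F$, and let $\cL_F(v)=\E_\mu[(1-R)[1+\langle v,\Psi\rangle]_+]$. Equation~\eqref{eq:update} has the form $v_{i+1}=v_i-\eta F^+g_i$. Here $g_i$ is an unbiased subgradient of $\cL_F$ at $v_i$, equal to $\Psi_i$ times a number in $[0,1]$. With $\|v\|_F^2=v^\top Fv$,
\[
 \|v_{i+1}-v\|_F^2=\|v_i-v\|_F^2-2\eta\langle g_i,v_i-v\rangle+\eta^2g_i^\top F^+g_i .
\]
Sum over $i$, use convexity, and average over $F$. Since $\E\|v\|_F^2=n\|Z_f\|_2^2\le nC$, Equation~\eqref{eq:gradient-moment} yields
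\[
 \E\cL_F(\bar v)\le\E\cL_F(v)+\frac C{2\eta}+\frac{\eta D}n
 =\E\cL_F(v)+\sqrt{2CD/n}.
\]

\textbf{Step 3: the cost of the gate.}
The difference $Z_f-\langle v,\Psi\rangle=\sum_t(1-I_t)\bar f(h_t,a_t)$ has second moment at most $C$. It vanishes unless $\lev(\Gamma)>1$, which has probability at most $2D/n$ by Equation~\eqref{eq:leverage}. Cauchy--Schwarz gives $\E\cL_F(v)\le\cL(f)+\sqrt{2CD/n}$. Finally, Lemma~\ref{lem:hinge} gives $J(\widehat\pi)\ge1-\cL_F(\bar v)$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}
\begin{proof}
Set $T=2e^r\Lambda$ and take the least $k\ge1$ with $e^{\kappa T/2}q^{k+1}/(1-q)\le\epsilon/2$. Then $k=O_r(\Lambda+\log(1/\epsilon))$. Put $C=e^{\kappa T}/(1-q)^2$ and $n=\lceil32CD/\epsilon^2\rceil$.

Fix $\theta\in\Theta(r,\Lambda)$. Lemma~\ref{lem:divergences} gives $\cE_H\le T$, so $w^T=w_{\theta,H}$ and $P^T=P_H$. By Equations~\eqref{eq:truncation} and~\eqref{eq:martingale}, the function $f(h_t,a_t)=P_t-1$ lies in the span of the scores up to order $k$, and $1+Z_f=P_H$. Lemmas~\ref{lem:hinge} and~\ref{lem:approx} give $\cL(f)\le1-J(\pi_\theta)+\epsilon/2$ and $\|Z_f\|_2^2\le C$. Lemma~\ref{lem:fit} then gives $\E J(\widehat\pi)\ge J(\pi_\theta)-\epsilon$. The algorithm does not depend on $\theta$, so we may take the supremum.

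Computing the features, the gate and the token probabilities takes $O(|\mathcal A|D^2)$ operations per position, and computing $F^+$ takes $O(D^3)$. Since $D\le(d+1)^k$, the stated costs follow.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:mc}}
\begin{proof}
\textbf{Step 1: move the sampler into the environment.}
Let $m=M+1$. Define a new environment that displays independent candidates $U_1,\ldots,U_m\sim\mu(\cdot\mid h_t)$ at each position. The action is an index $i$, and $U_i$ is passed to the original environment. Randomly ordering each generated token together with its $M$ auxiliary tokens produces an episode of this environment under the uniform policy on indices. That behavior policy is known exactly. Run HSC there with features $\phi(h_t,U_i)$ and accuracy $\epsilon/2$.

For $\theta\in\Theta(r,\Lambda)$, the corresponding log-linear policy $\widetilde\pi_\theta$ selects $i$ with probability proportional to $e^{u_t(U_i)}$. Apply Equation~\eqref{eq:one-token} to the uniform distribution on indices, and then average over the candidates. The right side becomes $1+\kappa|qz|^2\sigma_t^2$. Equation~\eqref{eq:product-moment} therefore holds for the full product in the new environment, with $T=2e^r\Lambda$. Step~3 of Lemma~\ref{lem:approx} and the proof of Theorem~\ref{thm:main} now give $\E J(\widehat\pi)\ge J(\widetilde\pi_\theta)-\epsilon/2$.

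\textbf{Step 2: bound the resampling bias.}
The bias of importance resampling is of order $1/m$~\citep{skare2003}. We need a bound that also scales with the token KL. At a fixed history, put $\delta_a=\rho_\theta(a)-1$ and $\chi^2=\E_\mu\delta_a^2$. The selected token has distribution
\[
 \pi'(a)=\pi_\theta(a)\,\E\frac1{1+X_a},\qquad
 X_a=\frac1m\Bigl(\delta_a+\sum_{i<m}\delta_{U_i}\Bigr).
\]
We have $\E X_a=\delta_a/m$, $\E X_a^2\le(\delta_a^2+\chi^2)/m$, $1+X_a\ge e^{-r}$, and $|\delta_a|,\chi\le e^r$. The identity $1/(1+X)=1-X+X^2/(1+X)$ gives
\[
 \left|\frac{\pi'(a)}{\pi_\theta(a)}-1\right|\le\frac{2e^{2r}(|\delta_a|+\chi)}m .
\]
Bounding KL by the chi-squared divergence and using Lemma~\ref{lem:divergences},
\[
 \KL(\pi'\|\pi_\theta)\le\frac{16e^{5r}\chi^2}{m^2}
 \le\frac{32e^{6r}}{m^2}\KL(\pi_\theta\|\mu).
\]
By the chain rule, the KL between the episode distributions is at most $32e^{6r}\Lambda/m^2$. Pinsker's inequality gives $|J(\widetilde\pi_\theta)-J(\pi_\theta)|\le4e^{3r}\sqrt\Lambda/m\le\epsilon/2$.
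\end{proof}

\subsection{Proof of Theorem~\ref{thm:average}}
We use the following result~\citep[Theorem~4.1]{sachdeva2014}. For $y_0>0$ and $0<\delta\le1/2$, an explicit polynomial of degree $O\bigl(\sqrt{\max\{y_0,\log(1/\delta)\}\log(1/\delta)}\bigr)$ is within $\delta$ of $e^{-y}$ on $[0,y_0]$.
\begin{proof}
\textbf{Step 1: stop at a random budget.}
Fix $\theta\in\Theta_r$ with $\E_{\pi_\theta}K_\theta\le\Lambda$. Let $T$ have the Gamma distribution with rate $2\kappa$ and shape $b=1+\lceil16\kappa e^r\Lambda/\epsilon\rceil$. Then
\[
 \E\frac1T=\frac{2\kappa}{b-1},\qquad \E e^{\kappa T/2}\le2^b,\qquad
 g(y):=\Pr(T\ge y)=e^{-2\kappa y}\sum_{j<b}\frac{(2\kappa y)^j}{j!}.
\]
The policies $\pi_\theta$ and $\pi_{\theta,T}$ can be coupled to agree until $\cE_t>T$. Markov's inequality and Lemma~\ref{lem:divergences} give $J(\pi_{\theta,T})\ge J(\pi_\theta)-2e^r\Lambda/T$. Hence $\E_TJ(\pi_{\theta,T})\ge J(\pi_\theta)-\epsilon/4$.

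Choose $k=O_r(\Lambda/\epsilon)$ with $2^bq^{k+1}/(1-q)\le\epsilon/4$, and let $f^*(h_t,a_t)=g(\cE_t)(P_t-P_{t-1})$. This function is centered, and $1+Z_{f^*}=\E_TP^T$. Convexity of $\cL$ and Lemmas~\ref{lem:hinge} and~\ref{lem:approx} give
\[
 \cL(f^*)\le1-J(\pi_\theta)+\epsilon/2,\qquad \|Z_{f^*}\|_2\le2^b/(1-q).
\]

\textbf{Step 2: make the stopping rule polynomial.}
On $[0,B^2H]$, the sum in $g$ is at most $(1+2\kappa B^2H)^b$. Approximating the exponential with $\log(1/\delta)=O_r(L)$ therefore yields a polynomial $\widehat g$ of degree $O_r(\sqrt{HL}+L)$ with
\[
 \sup_{[0,B^2H]}|\widehat g-g|\le\frac{\epsilon}{4ke^{\kappa B^2/2}H^{k/2}} .
\]
Let $f(h_t,a_t)=\widehat g(\cE_t)(P_t-P_{t-1})$. Orthogonality of the increments and the third bound in Lemma~\ref{lem:approx} give $\|Z_f-Z_{f^*}\|_2\le\epsilon/4$. Thus $\cL(f)\le1-J(\pi_\theta)+3\epsilon/4$.

\textbf{Step 3: fit the coefficients.}
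The function $f$ is a polynomial in $\theta$ of degree $k'=k+2\deg\widehat g$. Its at most $(d+1)^{k'}$ coefficients depend only on the fixed parameters and on $\mu$ and $\phi$ along the history. They can be computed with $|\mathcal A|(d+1)^{O(k')}$ operations per position. Use them as the feature map, so that $f=\langle v,\Phi\rangle$ with $v=(\theta^\alpha)_{|\alpha|\le k'}$. Lemma~\ref{lem:fit} with $C=(1+2^b/(1-q))^2$ and $n=\lceil128CD/\epsilon^2\rceil$ adds an error of at most $\epsilon/4$.
\end{proof}

\section{Lower bounds with refreshes}\label{app:lower}
\subsection{A common family of environments}
Fix integers $n$ and $1\le k\le m$. View $\{\pm1\}^m$ as a group under the coordinatewise product $\odot$. For $S\subseteq[m]$, write $\chi_S(y)=\prod_{j\in S}y_j$. For a subgroup $\cC$, let $\cC^\perp$ contain the sets $S$ with $\chi_S=1$ on $\cC$. Assume that every nonempty member of $\cC^\perp$ has size at least $k$.

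A secret $s\in\{\pm1\}^{m\times n}$ defines an environment as follows. The prompt $x$ is uniform on $[n]^m$ and selects $s_x=(s_{j,x_j})_{j\le m}$. A hidden label $y$ is uniform on the coset $s_x\odot\cC$. There are no further observations, and $R$ is a fixed function of $y$ and the response. Write $J_s$ for the expected reward. In the \emph{null environment}, $y$ is uniform and independent of $x$. Neither $\mu$ nor $\phi$ depends on $s$.

\begin{lemma}[Queries do not reveal the secret]\label{lem:sq}
Suppose every policy has reward $J_0$ in the null environment, and $\ell=n^{k/(4m)}\ge2$. For any learner making $Q$ queries with tolerance at least $n^{-k/4}$, there are valid answers under which, for uniform $s$,
\[
 \E J_s(\widehat\pi)\le J_0+Q\,2^{-\ell/2}.
\]
\end{lemma}
\begin{proof}
For a query $(\pi,g)$, let $G_x(y)=\E_\pi[g\mid x,y]\in[-1,1]$. This function does not depend on $s$. Expand it as $\sum_S\widehat G_x(S)\chi_S(y)$. The true value of the query minus its null value is
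\[
 \Delta(s)=\sum_{\emptyset\ne S\in\cC^\perp}n^{-|S|}\sum_{i\in[n]^S}
 \E\bigl[\widehat G_x(S)\mid x_S=i\bigr]\prod_{j\in S}s_{j,i_j}.
\]
The monomials are distinct and nonconstant. Hence $\E_s\Delta=0$ and
$\E_s\Delta^2\le n^{-k}\E_x\sum_S\widehat G_x(S)^2\le n^{-k}$.
For a polynomial of degree at most $m$ in uniform signs, hypercontractivity bounds the $L^\ell$ norm by $(\ell-1)^{m/2}$ times the $L^2$ norm~\citep[Theorem~9.21]{odonnell2014}. Since $\ell^{m/2}=n^{k/8}$, Markov's inequality gives
\[
 \Pr_s\bigl(|\Delta|>n^{-k/4}\bigr)\le n^{-k\ell/8}\le2^{-\ell/2}.
\]
Answer each query with its null value when that is valid, and with its true value otherwise. Fix the learner's randomness. Its run on null answers is independent of $s$, and the actual run differs with probability at most $Q2^{-\ell/2}$. The output of the null run has mean reward $J_0$ over $s$, by $\E_s\Delta=0$ with $g=R$.
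\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}
\begin{proof}
We construct comparators in $\Theta(1/2,\Lambda)$ whose reward, averaged over $s$, is at least $J_0+2\epsilon$. In both cases $n=\lfloor d/m\rfloor$, and $e_{j,i}$ denotes a coordinate vector of $\mathbb R^{m\times n}\subseteq\mathbb R^d$.

\textbf{Step 1: the case $\Lambda\ge\log(1/\epsilon)$.}
Take $H=m=\lfloor9\Lambda\rfloor$ and $k=\lceil m/2000\rceil$. Let $\cC^\perp$ be a maximal binary linear code of minimum distance at least $k$. By maximality, Hamming balls of radius $k-1$ around its words cover the cube. This is the Gilbert--Varshamov argument, and it gives
\[
 |\cC|=\frac{2^m}{|\cC^\perp|}\le\sum_{j<k}\binom mj\le(2000e)^{m/2000}\le e^{m/144}.
\]
Use tokens $\pm1$, uniform $\mu$, and $\phi(h_t,a)=a\,e_{t,x_t}$. The response $\mathbf a$ receives reward one if $\mathbf a\odot y$ belongs to $\cC\odot\{z:\sum_tz_t\ge m/6\}$, and zero otherwise. In the null environment $\mathbf a\odot y$ is uniform, so Hoeffding's inequality gives $J_0\le|\cC|e^{-m/72}\le e^{-m/144}$.

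The comparator $\theta=\artanh(1/3)\,s$ has token ratios $2/3$ and $4/3$, and token KL at most $1/9$. It therefore belongs to $\Theta(1/2,\Lambda)$. Under it, the coordinates of $\mathbf a\odot s_x$ are independent with mean $1/3$, so its reward is at least $1-e^{-m/72}$. For small $c$, the bound $\Lambda\ge\log(1/c)$ makes the gap at least $1/2\ge2\epsilon$.

\textbf{Step 2: the case $\Lambda<\log(1/\epsilon)$.}
Take $H=1$, $m=k=\lfloor\log(1/(4\epsilon))/\log(8e)\rfloor$, and $\cC=\{z:\prod_jz_j=1\}$. Let $\sigma=\prod_jy_j$, which equals the parity of $s_x$ under the secret $s$. The vocabulary is $\{0,\ldots,k\}$, with $\mu(0)=1/2$ and $\mu(j)=1/(2k)$ for $j\ge1$. Set $\phi(x,0)=0$ and $\phi(x,j)=e_{j,x_j}$. The reward is $R=\ind\{\sigma=-1\}+\sigma\ind\{a=0\}$, so $J_0=1/2$.

Let $\theta_{j,i}=\log(1-s_{j,i}/4)$, and let $\bar s$ be the mean of the coordinates of $s_x$. The softmax normalizer is $1-\bar s/8$. All token ratios lie in $[2/3,10/7]$, so $\theta\in\Theta(1/2,1)$. For uniform $s$, every $\E[\sigma\bar s^{\,j}]$ is nonnegative, and $\E[\sigma\bar s^{\,k}]=k!/k^k\ge e^{-k}$. Therefore
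\[
 \E_sJ_s(\pi_\theta)=\frac12+\frac12\sum_{j\ge0}8^{-j}\E[\sigma\bar s^{\,j}]
 \ge\frac12+\frac{(8e)^{-k}}2\ge J_0+2\epsilon .
\]

\textbf{Step 3: apply the query bound.}
In both cases, $k$ and $m$ are within absolute constant factors of $\Lambda+\log(1/\epsilon)\le d^c$, and $k/m\ge1/2000$. For small $c$, we thus have $n\ge\sqrt d$ and $\ell\ge d^{1/16000}$. Decreasing $c$ further gives $n^{-k/4}\le d^{-c(\Lambda+\log(1/\epsilon))}$ and $\exp(d^c)2^{-\ell/2}<\epsilon$. By Lemma~\ref{lem:sq}, the learner's shortfall exceeds $\epsilon$ on average over $s$, and hence for some $s$.
\end{proof}

\subsection{Minimizing the hinge loss with queries}\label{app:query}
Let $r=1/2$ and $d\ge2$, and suppose $H$, $\|\phi\|_\infty$ and the comparator's $\|\theta\|_\infty$ are at most $d$. For complex $\vartheta$ with $\|\vartheta\|_\infty\le1/(10d^3)$, each $\langle\vartheta,\phi\rangle$ has modulus at most $1/(10H)$, so $|w_{\vartheta,H}|\le2$. Cauchy's estimate gives $|Z_{\Phi_\alpha}|\le2(10d^3)^k$ for $|\alpha|\le k$. The comparator's coefficients in Equation~\eqref{eq:truncation} are at most $d^k$ in absolute value.

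It therefore suffices to minimize a convex $d^{O(k)}$-Lipschitz function over a ball of radius $d^{O(k)}$ in dimension $d^{O(k)}$. After rescaling, each coordinate of a subgradient is one query under $\mu$. A subgradient error adds at most its norm times the diameter to the error of projected subgradient descent~\citep[see][]{feldman2017}. With $k$ as in Theorem~\ref{thm:main}, we have $1/\epsilon\le d^{O(k)}$. Thus $d^{O(k)}$ queries with tolerance $d^{-O(k)}$ achieve optimization error $\epsilon/2$, and Lemma~\ref{lem:hinge} gives reward within $\epsilon$ of the comparator.

\subsection{Proof of Theorem~\ref{thm:restrictions}}
\begin{proof}
\textbf{Step 1: represent parity on most prompts.}
Take $m=k$, $\cC=\{z:\prod_jz_j=1\}$ and $\sigma=\prod_jy_j$. Let $\omega=\lceil\sqrt{2k\log(20/\delta)}\rceil$, and fix $k$ large enough that $k\ge8p\omega$. Call a prompt typical if $|\sum_js_{j,x_j}|\le\omega$. By Hoeffding's and Markov's inequalities, at least $9/10$ of the secrets make a prompt typical with probability at least $1-\delta$. Call these secrets good.

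The parity of $s_x$ is a function of its coordinate sum, which takes at most $\omega+1$ values on typical prompts. Let $P$ be a polynomial of degree at most $\omega$ that interpolates the parity at those values. Then $P(\sum_js_{j,x_j})=\langle\theta(s),\psi(x)\rangle$, where $\theta(s)$ lists the monomials of degree at most $\omega$ in $s$ and $\psi$ does not depend on $s$. We may take $d=(kn+1)^\omega$, which is at most $n^{2\omega}$ for $n>k$.

Use tokens $\pm1$, uniform $\mu$, $\phi(h_t,a)=a\psi(x)$, an odd horizon, and $R=\ind\{\sigma\sum_ta_t>0\}$. Then $J_0=1/2$.

\textbf{Step 2: the comparators.}
For (a), let $b\ge1$ bound $|P|$ on all attainable sums. Fix an odd $H\ge144b^2$ and take $\theta=3\theta(s)/\sqrt H$. All token ratios lie in $[3/4,5/4]$. On a typical prompt, the variables $\sigma a_t$ are independent with mean $\tanh(3/\sqrt H)\ge2.9/\sqrt H$. There $K_\theta\le9$, and Hoeffding's inequality gives success probability at least $0.98$. For (b), take $H=1$ and $\theta=3\theta(s)$. Then $K_\theta\le\log2$ always, and the success probability on typical prompts is again at least $0.98$. In both cases, each good secret has an admissible comparator with reward at least $0.88$.

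\textbf{Step 3: apply the query bound.}
Let $n\to\infty$, with $k$ and $H$ fixed. We have $d^{-p}\ge n^{-k/4}$ and $d^p2^{-n^{1/4}/2}\to0$. Lemma~\ref{lem:sq} bounds the learner's mean reward by $1/2+o(1)$. For some good secret, its expected reward is therefore at most $5/9+o(1)<0.88-1/4$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:hardness}}
\begin{proof}
Both parts use tokens $\pm1$ and uniform $\mu$. A token assigned to variable $i\in[d]$ has feature $a\,e_i$. For an assignment $s$, the parameter $\theta=\artanh(1/3)s$ lies in $\Theta_{1/2}$. It gives that token mean $s_i/3$ at a KL cost of at most $1/9$.

(a) Consider systems of parity equations with three distinct variables each. For every $\zeta>0$, it is NP-hard to distinguish systems in which a fraction $1-\zeta$ can be satisfied from those in which at most $1/2+\zeta$ can~\citep{hastad2001}. Let the prompt be a uniform equation, assign one token to each of its variables, and reward responses that satisfy it. For any $\theta$, the reward $J(\pi_\theta)$ is the expected fraction satisfied by independent signs with means $\tanh\theta_i$. In the first case, some comparator has reward at least $1/2+(1-2\zeta)/54$. With $\zeta=10^{-3}$, Equation~\eqref{eq:guarantee} would produce a random assignment with expected satisfied fraction above $0.508$. With constant probability it would satisfy more than $1/2+\zeta$, which is impossible in the second case. This would imply $\mathrm{NP}=\mathrm{RP}$.

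(b) Take $k=4(p+1)$ and let $\ell$ be the least odd integer above $18\log(100k)$. The prompt is a uniform $k$-subset, and $\ell$ tokens are assigned to each of its variables. The reward is one if the product of the $k$ majority votes equals the subset's hidden label. Put $\Lambda=k\ell/9=O(p\log(2p))$. Under the comparator built from the secret, each vote is wrong with probability at most $e^{-\ell/18}\le1/(100k)$. Its reward is therefore at least $0.89$.

Each episode, under any policy, can be simulated from one labeled subset. Train the learner on $d^p$ of them, and run its output on one more. With parity labels, Equation~\eqref{eq:guarantee} would give reward one with probability at least $0.79$. With uniform labels, the probability is at most $1/2$. This contradicts the assumption.
\end{proof}
\end{document}
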